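\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{cited}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\T}{^{\top}}
\newcommand{\half}{\tfrac12\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{The Empirical Content of Comparative Statics\\ with Misspecified Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We characterize the local comparative statics of regular Berk-Nash equilibria in smooth Markov decision processes with finitely many states and continuous actions. If the learner's model has $k$ parameters, the compensated response of her steady-state policy to subsidies is a block-diagonal positive definite matrix plus a matrix of rank at most $k$, and every invertible matrix of this form occurs. With a single decision state, we give an eigenvalue formula for the least number of parameters that explains a given response, and we determine exactly what linear stability of learning adds. Under a constant-rank condition, the same tests decide whether a demand function is locally generated by stable equilibria; if so, it is the almost sure limit of Bayesian learning. With several decision states and a rank condition on cross-state responses, steady-state behavior locally identifies, among $k$-parameter models, the learner's inference rule and her policy at out-of-equilibrium beliefs. If her flow payoff depends only on the current state and action, a nondegeneracy condition identifies it as well, locally and up to a constant.

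\medskip
\noindent\textit{Journal of Economic Literature} Classification Numbers: C61, D11, D83, D90
\end{abstract}

\newpage
\begin{quote}\small
\textit{By a meaningful theorem I mean simply a hypothesis about empirical data which could conceivably be refuted, if only under ideal conditions.}\hfill Samuelson (1947)
\end{quote}

\section{Introduction}

When a Bayesian's models all miss the truth, what she comes to believe depends on what she does. A change in incentives therefore moves her behavior twice: at once, and again through the data that the new behavior produces. The Berk-Nash equilibrium of Esponda and Pouzo (2016, 2021) describes the steady states of this process, and Ghosh (2024) gives order conditions under which they move monotonically with the primitives.

Such conditions are sufficient ones, and they are imposed on the agent's subjective model, which an analyst seldom knows. They leave a more basic question open. \emph{If the misspecification is unknown, what does the theory imply about comparative statics, and what do comparative statics reveal about the misspecification?} One may fear that a theorist who is free to choose the wrong model can explain any response. In consumer theory the corresponding question is settled by the Slutsky conditions, the integrability theorem, and the recovery of preferences from demand. This paper provides local counterparts of all three.

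The setting is a smooth Markov decision process with finitely many states and $n$ continuous actions. The agent's family of models has $k$ parameters. An analyst subsidizes the actions, state by state, and observes the policy at a regular (interior and nondegenerate) equilibrium. We call the compensated response of this policy the \emph{long-run Slutsky matrix} and denote it by $J$. For a correctly specified agent, $J$ is symmetric, positive definite, and block diagonal across states. Theorem 1 shows that misspecified learning adds a matrix of rank at most $k$, and that every invertible matrix so obtained occurs.

That decomposition involves an unobserved matrix. Our first main result, Theorem 2, eliminates it when there is a single decision state, as in most of the literature on misspecified learning. Let $J_s$ and $J_a$ be the symmetric and skew parts of $J$, and let $\lambda_j$ denote the $j$th largest eigenvalue of a Hermitian matrix. An invertible $J$ can be explained with $k$ parameters if and only if $k$ is at least
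\begin{equation}\label{kappa}
\kappa(J)=\#\Big\{j:\ \inf_{t\in\R}\lambda_j(J_s+itJ_a)\le 0\Big\}.
\end{equation}
Theorem 2 also settles Samuelson's correspondence principle for this class of models. Linear stability of learning requires that $\det J>0$, that the law of demand hold in at least one direction, and that it hold in every direction if $J$ is symmetric. It excludes one further family of knife-edge matrices, which we describe. It implies nothing else. In particular, with two actions and one parameter, each subsidy can lower both actions at a stable equilibrium.

Theorem 3 shows that higher derivatives impose no further local restrictions wherever the rank of $J_a$ is constant. A demand function that passes the test at one such point is generated near that point by an agent who mistakes $k$ endogenous variables for exogenous ones. Her equilibrium is unique, her model fits the equilibrium data perfectly, and her actions converge almost surely from every full-support prior.

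Our second main result concerns problems with several decision states. There, a compensated subsidy in one state affects behavior in another only through learning. Theorem 4 shows that, if these cross-state effects have full rank, steady states identify the mechanism behind them. Any two $k$-parameter agents with the same long-run behavior have, locally and up to relabeling the parameter, the same inference rule and the same policy at each belief, including beliefs that are not in equilibrium at the given subsidies. Theorem 5 adds conditions under which they have the same flow payoff. Given the true process and the discount factor, the welfare effect of any small change in policy can then be measured from behavior.

\head{Related literature.} Comparative statics of misspecified learning have been derived under monotonicity assumptions by Heidhues, K\H{o}szegi, and Strack (2018), Ghosh (2024), and Echenique and Li (2025). The last paper links them to stability in a one-parameter model of career concerns. Our stability criterion linearizes mean dynamics of the kind derived by Esponda, Pouzo, and Yamamoto (2021). We know of no earlier necessary and sufficient conditions for a response to be generated by some $k$-parameter model.

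The closest antecedents are in demand theory. Pollak (1976) shows that long-run demand under habit formation is typically not integrable. Browning and Chiappori (1998) show that an efficient household's Slutsky matrix is a classical one plus a term whose rank is less than the number of members, and Chiappori and Ekeland (2006) prove a local converse. Theorem 1 is the analogue of that rank condition. The use of Darboux's theorem in Theorem 3 follows the same literature; see also Ekeland and Nirenberg (2002) and Bryant (2015). Their condition asks for a subspace on which a skew form vanishes and a quadratic form is positive. We add an eigenvalue test for the existence of such a subspace, the exact content of stability, and convergence of learning.

Formula \eqref{kappa} resembles the formula of Bernhardsson, Rantzer, and Qiu (1998) for real perturbation values. When $k$ is unrestricted, the matrix problem behind our stability result is the one solved by Ballantine (1968) in his study of products of three positive definite matrices. We need it under a rank constraint, which is where the knife-edge family appears.

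The first step of Theorem 4 is the identification argument of Anderson and Rubin (1956) for factor analysis. The second integrates compensated payments, in the manner of Hurwicz and Uzawa (1971). Payoffs in dynamic choice are in general not identified (Rust, 1994; Magnac and Thesmar, 2002). Cao, Cohen, and Szpruch (2021) recover them from behavior in two known environments. In Theorem 5 the variation comes from the agent's own beliefs, which the analyst does not observe.

\head{Outline.} Section 2 describes the model and Section 3 gives three examples. Section 4 states the main results, Section 5 returns to the examples, and Section 6 treats welfare. Section 7 concludes. Appendix A records the classical theorems we use, and Appendix B contains all proofs.

\section{General Framework}

We use the subjective Markov decision process (SMDP) of Esponda and Pouzo (2021). It is convenient to write the state as $s=(z,y)$. The \emph{decision state} $z$ matters for the future, while the \emph{outcome} $y$ only enters the payoff of the period just ended and the agent's data. This entails no loss of generality, since $y$ may be trivial. Throughout, smooth means $C^\infty$, and positive definite includes symmetric.

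\begin{definition}
A \emph{smooth SMDP with $k\ge1$ parameters} consists of a finite state space $Z\times Y$, a compact action set $\X\subset\R^n$, a compact parameter set $\Theta\subset\R^k$, a discount factor $\beta\in(0,1)$, a payoff $u(z,a,s')$, a true transition function $Q(s'|z,a)$, and models $Q_\theta(s'|z,a)$, $\theta\in\Theta$. These functions are smooth in $(a,\theta)$, $Q$ is strictly positive, and $Q_\theta$ is strictly positive for interior $\theta$. The SMDP is \emph{static} if $|Z|=1$.
\end{definition}

In addition to $u$, an agent who takes action $a$ in decision state $z$ receives $p_z\cdot a+w_z$, where $p_z\in\R^n$ is a subsidy and $w_z\in\R$ is a transfer. Let $q$ and $q_\theta$ be the marginals of $Q$ and $Q_\theta$ on $Z$, and let $r_\theta(z,a)$ be the expectation of $u$ under $Q_\theta$. For $V\in\R^Z$ define
\begin{equation}\label{cost}
C_z(a,\theta,V)=V_z-\beta\sum_{z'}q_\theta(z'|z,a)V_{z'}-r_\theta(z,a).
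\end{equation}
This is the payment with which action $a$ delivers the value $V_z$. The Bellman equation of an agent who believes $\theta$ is
\begin{equation}\label{bellman}
\max_{a\in\X}\ \{p_z\cdot a+w_z-C_z(a,\theta,V)\}=0,\qquad z\in Z.
\end{equation}

A \emph{policy} is a vector $x=(x_z)_{z\in Z}\in\X^Z$. Under $Q$ it has a unique stationary distribution $m_x$ on $Z$. The weighted Kullback-Leibler divergence is
\[
K(x,\theta)=\sum_z m_x(z)\sum_{s'}Q(s'|z,x_z)\ln\frac{Q(s'|z,x_z)}{Q_\theta(s'|z,x_z)}.
\]

\begin{definition}
A pair $(x^*,\theta^*)$ is a (pure) \emph{Berk-Nash equilibrium} at $(p^*,w^*)$ if each $x_z^*$ attains the maximum in \eqref{bellman} for $\theta^*$, and $\theta^*$ minimizes $K(x^*,\cdot)$.\footnote{The general definition allows a randomized policy and a belief spread over the minimizers. It appears here only in the uniqueness claim of Theorem 3.} It is \emph{nondegenerate} if these optimizers are unique and interior, and the Hessians $\nabla^2_aC_z$ and $\nabla^2_\theta K$ are positive definite at them.
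\end{definition}

Near a nondegenerate equilibrium, the optimal policy $g(\theta,p,w)$ and the best-fit parameter $\hat\theta(x)$ are single-valued and smooth (see the proof of Theorem 1). Write
\[
A=\partial_\theta g,\qquad B=\partial_x\hat\theta
\]
for their derivatives at the equilibrium. The $k\times k$ matrix $BA$ is the feedback from beliefs to beliefs.

\begin{definition}
A nondegenerate equilibrium is \emph{regular} if $I-BA$ is invertible. It is \emph{stable} if every eigenvalue of $BA$ has real part less than one.
\end{definition}

Every stable equilibrium is regular. To see where the criterion comes from, let the empirical frequency $m$ of states and actions move toward the stationary distribution of the policy $g(\theta)$, where $\theta$ is the best fit to $m$. Differentiating the first-order condition for the best fit gives $\dot\theta=-\mathcal H^{-1}\nabla_\theta K(x,\theta)$ at $x=g(\theta)$, where $\mathcal H$ is the Hessian of the $m$-weighted divergence. The linearization at the equilibrium is $\dot\theta=(BA-I)(\theta-\theta^*)$.

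By the implicit function theorem, a regular equilibrium extends to a locally unique smooth family of regular equilibria. We call the resulting map $x(p,w)$ the \emph{equilibrium policy function}. It is what the analyst observes.

\begin{definition}
A change $(dp,dw)$ is \emph{compensated} if $dw_z=-x_z\cdot dp_z$ for every $z$. The \emph{long-run Slutsky matrix} $J$ is defined by $dx=J\,dp$ for compensated changes, with beliefs adjusting. The \emph{short-run Slutsky matrix} $\Sigma$ is defined in the same way from $g$, with $\theta$ held fixed.
\end{definition}

Both matrices are square of order $n|Z|$. In a static SMDP transfers are irrelevant, and $J$ is simply the Jacobian of the equilibrium action in $p$.

\begin{remark}
Subsidies stand in for other primitives. If a shock to $u$ or $\beta$ moves the policy by $dg$ at fixed beliefs, it moves the equilibrium policy by $(I-AB)^{-1}dg$. By Theorem 1 this equals $J\Sigma^{-1}dg$.
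\end{remark}

Our constructions use one simple kind of error. In a \emph{coin model}, $Y=\{0,1\}^k$ and $\Theta=[0,1]^k$. The next decision state is uniformly distributed and independent of the outcome, as the agent knows. The outcome consists of $k$ independent coins whose true success probabilities $\sigma(z,a)\in(0,1)^k$ depend on the action. The agent believes them to be an unknown constant $\theta$. Her best fit is then the average of $\sigma$ over her experience; it is unique, with a positive definite Hessian.

\section{Motivating Examples}

\begin{example}[Subsidies that backfire]
A firm chooses two activities $a\in[-\frac1{20},\frac1{20}]^2$, measured from a benchmark. Its payoff is
\[
u(a,y')=-\tfrac12\,(13a_1^2-16a_1a_2+5a_2^2)+(6a_1-3a_2)(y'-\tfrac12),
\]
where $y'=1$ denotes a strong market. The firm takes the probability $\theta$ of a strong market as given, but it is in fact $\frac12+3a_1-2a_2$. The activities are complements, and at fixed beliefs either subsidy raises both. Does any of these signs have to survive learning, if learning is stable?
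\end{example}

\begin{example}[Counting parameters]
An analyst who knows nothing about a firm's model observes, in a static problem with four activities, the long-run response
\[
J_\nu=\begin{pmatrix}1&1&0&0\\-1&1&0&0\\0&0&-\nu&1\\0&0&-1&-\nu\end{pmatrix},\qquad \nu>0.
\]
The firm cannot be correctly specified. How many parameters must its model have? The rank of the skew part, the signature of the symmetric part, and the sign of the determinant are the same for all $\nu$.
\end{example}

\begin{example}[Effort on a job ladder]
A worker occupies a rung $z\in\{1,2,3\}$, exerts effort $a\in[0,\frac12]$, and earns $u(z,a)=b_z-\gamma a^2/2$. Let $d_1=(-1,1,0)$, $d_2=(-1,0,1)$, and $d_3=(0,-1,1)$. The true and perceived laws of the next rung are
\[
q(\cdot|z,a)=\tfrac13\mathbf 1+a^2d_z,\qquad q_\theta(\cdot|z,a)=\tfrac13\mathbf 1+\theta a\,d_z,\quad\theta\in[0,\tfrac12].
\]
Thus she mistakes increasing returns to effort for constant returns at an unknown rate. Can an employer who sees only her steady-state effort separate the direct effect of a bonus from the effect that works through her beliefs?
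\end{example}

\section{Main Results}

We begin with the Slutsky equation. Block diagonal refers to the $n\times n$ blocks indexed by decision states.

\begin{theorem}
At a regular equilibrium of a smooth SMDP with $k$ parameters, $\Sigma$ is block diagonal and positive definite, and
\begin{equation}\label{slutsky}
J=(I-AB)^{-1}\Sigma=\Sigma+A(I-BA)^{-1}B\Sigma .
\end{equation}
Hence $J$ is invertible and $\rank(J-\Sigma)\le k$. The equilibrium is stable if and only if every eigenvalue of $\Sigma^{-1}J$ has positive real part. Conversely, any invertible $J$ and block-diagonal positive definite $\Sigma$ with $\rank(J-\Sigma)\le k$ are the Slutsky matrices of a regular equilibrium of a coin model with $k$ parameters.
\end{theorem}

Under correct specification the best fit is the true parameter for every nearby policy, so $B=0$ and $J=\Sigma$. Asymmetry, a failure of the law of demand, and a compensated cross-state effect are therefore each evidence of misspecification.

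In the static case, the restrictions can be written in terms of $J$ alone.

\begin{definition}
A real square matrix $J$ is \emph{admissible} if either it is positive definite, or it is not symmetric, $\det J>0$, and $v\T Jv>0$ for some $v$.
\end{definition}

\begin{theorem}
Let $J$ be an invertible $n\times n$ matrix and let $k\ge1$.
\begin{enumerate}[(a)]
\item $J$ is the long-run Slutsky matrix at a regular equilibrium of some static smooth SMDP with $k$ parameters if and only if $\kappa(J)\le k$.
\item $J$ is the long-run Slutsky matrix at a stable equilibrium of such an SMDP if and only if $\kappa(J)\le k$, $J$ is admissible, and
\begin{equation}\label{edge}
\dim\ker(J-\lambda J\T)<k\quad\text{for every }\lambda\in(0,1).
\end{equation}
In that case the SMDP can be chosen so that $BA$ is nilpotent.
\end{enumerate}
\end{theorem}

The last sentence says that stronger spectral notions of stability have no additional content. A response that is compatible with stability is compatible with a feedback matrix whose eigenvalues are all zero.

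Condition \eqref{edge} rarely binds. Given the other two conditions, it can fail only if $k$ is even, $2k\le n$, and $J^{-1}J\T$ has a $k$-fold eigenvalue greater than one. The two extreme cases are especially simple.

\begin{corollary}
In static smooth SMDPs with one parameter, the long-run Slutsky matrices of stable equilibria are exactly those with $\kappa(J)\le1$ and $\det J>0$. With $k\ge n-1$ parameters, they are exactly the admissible matrices.
\end{corollary}

So with a single action, a subsidy raises that action at every stable equilibrium, whatever the misspecification. With any number of actions and parameters, Slutsky symmetry at a stable equilibrium implies the law of demand.

\head{Short proof sketch:} There are at least $n-k$ independent subsidy changes that leave beliefs unchanged, and on their span $J$ is symmetric and positive definite. Part (a) computes the largest dimension of such a subspace. After a perturbation, the pair $(J_s,J_a)$ splits into small blocks, and the problem becomes one of matching blocks on which $J_s$ is positive with blocks on which it is negative. The variable $t$ in \eqref{kappa} is dual to this matching problem. For part (b), we tilt the subspace until the part of $J$ that remains is admissible, and then triangularize that part. Condition \eqref{edge} fails exactly when no tilt works.

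\medskip
The next result passes from a matrix to a function, and from equilibrium to learning. By a \emph{Bayesian learner} we mean an agent who updates a prior on $\Theta$ by Bayes' rule and, after every history, maximizes her subjective expected discounted payoff.

\begin{theorem}
Let $D$ be a smooth map from a neighborhood of $p^*\in\R^n$ to $\R^n$. Suppose that $J=\partial D(p^*)$ is invertible and that the skew part of $\partial D(p)$ has constant rank near $p^*$. For $k\ge1$, the following are equivalent.
\begin{enumerate}[(a)]
\item Near $p^*$, $D$ is the equilibrium policy function at a stable equilibrium of a static smooth SMDP with $k$ parameters.
\item $J$ satisfies the conditions of Theorem 2(b).
\item There is a static coin model with $k$ parameters such that, for every $p$ near $p^*$, the Berk-Nash equilibrium is unique, is stable, has action $D(p)$, and has zero Kullback-Leibler divergence. Moreover, for every discount factor and full-support prior, the actions of a Bayesian learner converge to $D(p)$ almost surely.
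\end{enumerate}
\end{theorem}

Since rank is lower semicontinuous, the constant-rank hypothesis holds at an open dense set of points $p^*$ for any smooth $D$.

We now turn to several decision states. For $Z_1,Z_2\subset Z$, let $J_{Z_1Z_2}$ be the response of actions in $Z_1$ to compensated subsidies in $Z_2$. If the two sets are disjoint, Theorem 1 gives
\begin{equation}\label{cross}
J_{Z_1Z_2}=A_{Z_1}(I-BA)^{-1}B_{Z_2}\Sigma_{Z_2Z_2},
\end{equation}
where $A_{Z_1}$ and $B_{Z_2}$ collect the corresponding rows and columns. This matrix has rank at most $k$.

\begin{assumption}
For every $z\in Z$ there are disjoint sets $Z_1,Z_2\subset Z\setminus\{z\}$ with $\rank J_{Z_1Z_2}=k$.
\end{assumption}

The assumption can be checked from behavior, and it implies that no model with fewer parameters explains the data. By \eqref{cross}, it holds for an open dense set of pairs $(A,B)$ once $|Z|\ge2\lceil k/n\rceil+1$. For one parameter, three decision states are enough.

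\begin{theorem}
Consider a regular equilibrium of a smooth SMDP with $k$ parameters that satisfies Assumption 1.
\begin{enumerate}[(a)]
\item The short-run Slutsky matrix is determined by the long-run one. With $Z_1,Z_2$ as in Assumption 1, and with $+$ denoting the Moore-Penrose inverse,
\begin{equation}\label{recover}
\Sigma_{zz}=J_{zz}-J_{zZ_2}\,J_{Z_1Z_2}^{+}\,J_{Z_1z}.
\end{equation}
\item Let a second smooth SMDP with $k$ parameters, marked by tildes, have a regular equilibrium with the same equilibrium policy function near $(p^*,w^*)$. Then there is a diffeomorphism $\psi$ between neighborhoods of $\theta^*$ and $\tilde\theta^*$ such that the second agent's best fit is $\psi(\hat\theta(x))$ for all $x$ near $x^*$, and
\[
\tilde g(\psi(\theta),p,w)=g(\theta,p,w)\quad\text{for all $(\theta,p,w)$ near $(\theta^*,p^*,w^*)$}.
\]
\end{enumerate}
\end{theorem}

The analyst observes each $(p,w)$ with only one belief, the one that is in equilibrium there. Part (b) nevertheless determines behavior at $(p,w)$ under every nearby belief. It thus determines the effect of a reform before beliefs have adjusted. It also determines the belief map $\theta\mapsto\hat\theta(g(\theta,p,w))$ up to relabeling, so that stability becomes a testable hypothesis. The two SMDPs need not share payoffs, discount factors, or true transitions. The theorem does not claim that the models $Q_\theta$ themselves are identified.

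\section{Analysis of Examples}

\noindent\textbf{Example 1 (contd.).} At $p=0$, the pair $x^*=0$, $\theta^*=\frac12$ is an equilibrium, with
\[
\Sigma=\begin{pmatrix}5&8\\8&13\end{pmatrix},\qquad A=\begin{pmatrix}6\\9\end{pmatrix},\qquad B=\begin{pmatrix}3&-2\end{pmatrix}.
\]
Since $BA=0$, it is stable. By \eqref{slutsky},
\[
J=\Sigma+AB\Sigma=\begin{pmatrix}-1&-4\\-1&-5\end{pmatrix}.
\]
All four signs are reversed. Either subsidy tilts the firm toward the second activity, which weakens the market. The firm becomes pessimistic and cuts both activities, in a proportion that leaves the market as weak as before. The restrictions of Theorem 2 do hold: $\det J=1$, and $v\T Jv=1$ for $v=(2,-1)$.

\head{Example 2 (contd.).} The eigenvalues of $J_s+itJ_a$ are $1\pm t$ and $-\nu\pm t$. The largest is at least one, and the two smallest are unbounded below. The second largest is $\max\{1-|t|,|t|-\nu\}$, with infimum $(1-\nu)/2$. Hence
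\[
\kappa(J_\nu)=2\ \text{ if }\nu<1,\qquad \kappa(J_\nu)=3\ \text{ if }\nu\ge1.
\]
The matrix $J_\nu$ is admissible, and $J_\nu-\lambda J_\nu\T$ is invertible for $\lambda\in(0,1)$. Stability therefore requires no extra parameter. By contrast, the $4\times4$ matrix $\left(\begin{smallmatrix}I&I\\0&-I\end{smallmatrix}\right)$ is admissible and has $\kappa=2$, but violates \eqref{edge} for $k=2$ at $\lambda=(3-\sqrt5)/2$. Two parameters explain it, and a stable explanation needs three.

\head{Example 3 (contd.).} Fix a small $a^*>0$ and let $V^*=(0,1,2)$. Choose $(p^*,w^*)$ so that, at $\theta^*=a^*$, equation \eqref{bellman} holds with value $V^*$ and maximizer $a^*$ on every rung. The model then fits perfectly, so this is an equilibrium. The divergence has the same curvature on each rung, which gives $B_z=m_{x^*}(z)>0$. Differentiating \eqref{bellman} and its first-order condition gives $\partial_\theta V=O(a^*)$ and
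\[
\gamma A_z=\beta\, d_z\cdot(V^*+a^*\partial_\theta V)>0 .
\]
The right side does not depend on $\gamma$, so the equilibrium is stable when $\gamma$ is large. By \eqref{cross}, all cross-state effects are positive. A compensated bonus on one rung raises the perceived return to effort, and hence effort on the other rungs. Assumption 1 holds, and the direct effect of a bonus on the first rung is
\[
\Sigma_{11}=J_{11}-J_{13}J_{21}/J_{23}.
\]
Beyond the fact that the worker's model has one parameter, the employer needs none of the functional forms to use this formula.

\section{Welfare Comparisons}

Ghosh (2024) studies upper bounds on the cost of misspecification in terms of the agent's payoff function and her distance from the optimal policy. We ask whether the cost can be recovered from behavior. As in his welfare analysis, let the payoff $u(z,a)$ depend only on the current state and action. The objective value of a policy $x$ is the vector
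\[
W(x)=(I-\beta q(x))^{-1}\big(u(z,x_z)+p^*_z\cdot x_z+w^*_z\big)_{z\in Z},
\]
where $q(x)$ is the true transition matrix on $Z$. The \emph{cost of misspecification} in state $z$ is $\max_xW_z(x)-W_z(x^*)$.

For an agent with a fixed belief $\theta$, this cost is in general not identified. For any $v\in\R^Z$, subtracting
\begin{equation}\label{shaping}
v_z-\beta\sum_{z'}q_\theta(z'|z,a)v_{z'}
\end{equation}
from her payoff leaves all her choices unchanged (Ng, Harada, and Russell, 1999). It changes $W(x)$ by $-v+\beta(I-\beta q(x))^{-1}(q_\theta(x)-q(x))v$, which typically depends on $x$ when her model is wrong. Learning removes this ambiguity, because \eqref{shaping} moves with $\theta$ and her payoff does not. We need only that a change in $v$ cannot offset the change in $\theta$.

\begin{assumption}
For some coordinate $\theta_j$, the following holds. If $v,\dot v\in\R^Z$ satisfy
\[
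\dot v_z=\beta\sum_{z'}\big[q_{\theta^*}(z'|z,a)\,\dot v_{z'}+\partial_{\theta_j}q_{\theta^*}(z'|z,a)\,v_{z'}\big]
\]
for all $z$ and all $a$ near $x_z^*$, then $v$ is a constant vector.
\end{assumption}

In Example 3 the displayed equation is affine in $a$. Its constant term gives $\dot v=0$, and its slope then gives $d_z\cdot v=0$ for all $z$. So the assumption holds there.

\begin{theorem}
In Theorem 4(b), suppose that both payoffs depend only on the current decision state and action, and that the first SMDP satisfies Assumption 2. Then there is a constant $c$ such that $\tilde u(z,a)=u(z,a)+c$ for all $z$ and all $a$ near $x_z^*$. If the two SMDPs share $q$ and $\beta$, they assign the same welfare gain $W(x)-W(x^*)$ to every policy $x$ near $x^*$. If they also share a convex action set on which both payoffs are real analytic, they have the same cost of misspecification.
\end{theorem}

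The true law $q$ near $x^*$ can be read from the transition frequencies at nearby equilibria. For local welfare comparisons, the discount factor is thus the only primitive that the analyst must supply.

\section{Concluding Remarks and Extensions}

Berk-Nash equilibrium has refutable comparative statics even when the agent's model is unknown. They are governed by the number of parameters she estimates, and in a dynamic problem they can be strong enough to reveal how she learns. We close with the limits of these results.

\head{Local and regular equilibria.} Apart from the last claim of Theorem 5, our results are local in the subsidies. They concern smooth problems and interior pure equilibria. We do not treat finite action sets, finite data sets, or integrability at points where the rank of the Slutsky asymmetry jumps.

\head{Stability and learning.} Stability is defined by a linear criterion. Theorem 3 proves almost sure convergence for the agents it constructs. We do not prove that an arbitrary Bayesian learner avoids unstable equilibria.

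\head{Integrability with several states.} When $|Z|>1$, Theorem 1 characterizes first-order responses only. We expect further restrictions at higher orders, because the divergence is linear in the stationary distribution and this constrains the best-fit map. Since Theorem 4 identifies that map, such restrictions could distinguish Bayesian learning from other $k$-dimensional adjustment processes, such as habit formation.

\appendix

\section{Mathematical Preliminaries}

We regard a square matrix $J$ as the bilinear form $v\T Jv'$. A change of basis replaces $J$ by a \emph{congruent} matrix $P\T JP$. Applied to both $J$ and $\Sigma$, it preserves $\rank(J-\Sigma)$ and the eigenvalues of $\Sigma^{-1}J$. It also preserves the sign of $\det J$ and the dimension of $\ker(J-\lambda J\T)$. Admissibility is preserved by congruence and by inversion.

A subspace is \emph{classical} for $J$ if the form is symmetric and positive definite on it. A matrix $M$ is \emph{nonpositive} if $v\T Mv\le0$ for all $v$. In that case $\ker M=\ker M\T$, since $v\T Mv=0$ forces $(M+M\T)v=0$. A linear map that sends every vector to a multiple of itself is a multiple of the identity. We also use three standard theorems.

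\begin{cited}[Williamson; see Arnold, 1989, Appendix 6]
Let $S$ be a symmetric form and $T$ a nondegenerate skew form on a real vector space, and suppose that $T^{-1}S$ has distinct eigenvalues. Then the space is a direct sum of blocks that are orthogonal for both forms. Each block has coordinates $v=(a,b)\in\R^d\times\R^d$ in which $T(v,v')=a\cdot b'-b\cdot a'$, and is of one of two types. In a \emph{hyperbolic} block, $S(v,v)=a\T Lb$ with $L+L\T$ positive definite. In an \emph{elliptic} block, $d=1$ and $S(v,v)=\pm\omega(a^2+b^2)$ with frequency $\omega>0$.
\end{cited}

\begin{cited}[K\H{o}nig]
In a finite bipartite graph, the largest size of a matching equals the smallest size of a set of vertices that meets every edge.
\end{cited}

\begin{cited}[Darboux; see Abraham and Marsden, 1978, Section 5.1]
A smooth closed two-form of constant rank has constant coefficients in suitable local coordinates.
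\end{cited}

\section{Proofs}

Part (i) contains the linear algebra. Part (ii) proves Theorems 1 and 2, part (iii) proves Theorem 3, and part (iv) proves Theorems 4 and 5.

\subsection*{(i) Auxiliary Lemmas}

Let $J$ be invertible, and let $E$ be a classical subspace of dimension $n-k$, where $1\le k<n$. The subspace $F=\{f:f\T Je=0\text{ for all }e\in E\}$ is a complement of $E$. In a basis made of a $J$-orthonormal basis of $E$ and any basis of $F$,
\begin{equation}\label{block}
J=\begin{pmatrix}I&H\\0&N\end{pmatrix},\qquad J^{-1}=\begin{pmatrix}I&-HN^{-1}\\0&N^{-1}\end{pmatrix}.
\end{equation}
We call the $k\times k$ matrix $N$, which is defined up to congruence, the \emph{residual} of $E$. Its determinant has the sign of $\det J$. Its inverse is the restriction of the form $J^{-1}$ to the annihilator of $E$.

\begin{lemma}\label{basic}
Let $J$ be invertible and $1\le k<n$.
\begin{enumerate}[(a)]
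\item There is a positive definite $\Sigma$ with $\rank(J-\Sigma)\le k$ if and only if $J$ has a classical subspace $E$ of dimension $n-k$. In the basis \eqref{block}, the symmetric matrices with $(J-\Sigma)E=0$ are those of the form $\diag(I,\Sigma_F)$.
\item Given such an $E$ and $\lambda\in(0,1)$, we have $\dim\ker(J-\lambda J\T)\le k$, with equality if and only if
\begin{equation}\label{exception}
N=-\lambda(1-\lambda)^{-2}H\T H .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Sigma$ is positive definite, every subspace of $\ker(J-\Sigma)$ is classical. Conversely, $(J-\Sigma)E=0$ says that $\Sigma$ and $J$ share their first block column. A symmetric $\Sigma$ is then $\diag(I,\Sigma_F)$, and we may take $\Sigma_F=I$.

(b) The upper left block of $J-\lambda J\T$ is $(1-\lambda)I$, and its Schur complement is $N-\lambda N\T+\frac{\lambda}{1-\lambda}H\T H$. The kernel has dimension at most $k$, with equality exactly when this matrix vanishes. Its skew part vanishes exactly when $N$ is symmetric, and what remains is \eqref{exception}.
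\end{proof}

\begin{lemma}\label{minimax}
For $1\le m\le n$, $J$ has a classical subspace of dimension $m$ if and only if $\inf_t\lambda_m(J_s+itJ_a)>0$. Hence the largest dimension of a classical subspace is $n-\kappa(J)$.
\end{lemma}

\begin{proof}
Write $T=J_a$. If $E$ is classical, the Hermitian form $J_s+itT$ coincides with $J_s$ on the complexification of $E$. The Courant-Fischer theorem then bounds $\lambda_m$ below by a positive number that does not depend on $t$.

Conversely, let the infimum be $3\varepsilon>0$. Any symmetric $S$ with $\|S-(J_s-\varepsilon I)\|<\varepsilon$ has two properties: $J_s-S$ is positive definite, and $S+itT$ has at least $m$ positive eigenvalues for every $t$. It suffices to find an $m$-dimensional classical subspace for $S+T$.

First choose $S$ to be nondegenerate on $\ker T$, and let $U$ be the $S$-orthogonal complement of $\ker T$. Then $T$ is nondegenerate on $U$. Next perturb $S$ on $U$ alone, so that $T^{-1}S$ has distinct eigenvalues there. This is possible because the discriminant is a polynomial in $S|_U$ that is nonzero at a sum of elliptic blocks with distinct frequencies. Now decompose $U$ by Williamson's theorem. The number of positive eigenvalues of $S+itT$ is the sum of the numbers on $\ker T$ and on the blocks, and a sum of classical subspaces of mutually orthogonal pieces is classical.

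On $\ker T$ the number does not depend on $t$, and a maximal $S$-positive subspace is classical and has that dimension. On a hyperbolic block both forms vanish on $\{a=0\}$, so the number is at most $d$. The subspace $\{a=b\}$ is classical and has dimension $d$.

Let the positive elliptic blocks have frequencies $\omega_1,\dots,\omega_r$, and let the negative ones have frequencies $\nu_j$. Their eigenvalues are $\omega_l\pm t$ and $-\nu_j\pm t$. For $t\ge0$, the number of positive ones is
\begin{equation}\label{count}
r+\#\{l:\omega_l>t\}+\#\{j:\nu_j<t\}.
\end{equation}
Join $l$ to $j$ when $\omega_l>\nu_j$, and take a largest matching, of size $\mu$. For a matched pair of blocks, consider the plane of vectors $((a,b),(a,-b))$. On it $T$ vanishes and $S=(\omega_l-\nu_j)(a^2+b^2)$, so it is classical. Each unmatched positive block contains a classical line. Together these give a classical subspace of dimension $r+\mu$.

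By K\H{o}nig's theorem, some set of $\mu$ vertices meets every edge. Let $t$ be the largest $\omega_l$ with $l$ outside this set, or $t=0$ if there is none. The set contains every $l$ with $\omega_l>t$ and every $j$ with $\nu_j<t$. So \eqref{count} is at most $r+\mu$ at this $t$. The classical subspace assembled from all the pieces therefore has dimension at least the number of positive eigenvalues of $S+itT$, which is at least $m$.
\end{proof}

\begin{lemma}\label{tilt}
Let $J$ be nonsymmetric with $\det J>0$, and let it have a classical subspace of dimension $n-k$, where $1\le k<n$. If \eqref{edge} holds, then some classical subspace of that dimension has an admissible residual.
\end{lemma}

\begin{proof}
Suppose not. All residuals have positive determinant, so each of them is either nonpositive, or symmetric and indefinite.

Take any classical subspace of dimension $n-k$, and use the basis \eqref{block}. For $f\in\R^k\setminus\{0\}$, choose a unit vector $e\in\R^{n-k}$ with $Hf=|Hf|\,e$, and put $b=H\T e$. Then $H\T Hf=|Hf|\,b$. For $\tau\in\R$, let $E_\tau$ be spanned by $e^\perp\times\{0\}$ and the vector $v_\tau=(e,\tau f)$. This vector is $J$-orthogonal to $e^\perp\times\{0\}$ on both sides, and
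\[
\pi(\tau):=v_\tau\T Jv_\tau=1+\tau\,b\cdot f+\tau^2f\T Nf .
\]
Hence $E_\tau$ is classical whenever $\pi(\tau)>0$. Its annihilator consists of the vectors $(-\tau(f\cdot h)e,\,h)$ with $h\in\R^k$. By \eqref{block}, the form $J^{-1}$ restricts there to
\[
M_\tau=N^{-1}+\tau fb\T N^{-1}+\tau^2ff\T .
\]
Thus, whenever $\pi(\tau)>0$, the matrix $M_\tau$ is the inverse of a residual, and so is nonpositive or symmetric and indefinite. Direct multiplication gives
\begin{equation}\label{kernels}
M_\tau Nf=\pi(\tau)f,\qquad (b+\tau N\T f)\T M_\tau=\pi(\tau)\,(b\T N^{-1}+\tau f\T).
\end{equation}

\emph{Step 1: every residual is nonpositive.} Suppose that $N$ is symmetric and indefinite. For small $\tau\ne0$ we have $\pi(\tau)>0$, and $M_\tau$ is not nonpositive, so it is symmetric. This forces $N^{-1}b\in\R f$, and hence $N^{-1}H\T Hf\in\R f$. Since $f$ is arbitrary, $H\T H=cN$ for a scalar $c$. As $J$ is not symmetric, $H\neq0$, so $c\ne0$. Then $N$ is semidefinite, a contradiction.

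\emph{Step 2: condition \eqref{edge} fails.} Fix $f$. Since $f\T M_\tau f\to+\infty$ as $|\tau|\to\infty$, Step 1 implies that $\pi(\tau)\le0$ for large $|\tau|$. As $\pi(0)=1$, it follows that $f\T Nf<0$ and that $\pi$ has two roots $\tau_-<0<\tau_+$. At either root, $M_\tau$ is nonpositive by continuity. It differs from $N^{-1}$ by a matrix of rank at most one, so by \eqref{kernels} its kernel is exactly $\R Nf$. Its left kernel is the same, and \eqref{kernels} gives
\[
b+\tau_\pm N\T f\in\R Nf .
\]
Since the roots differ, both $N\T f$ and $b$ lie in $\R Nf$. As $f$ is arbitrary, $N\T$ and $H\T H$ are scalar multiples of $N$. Because $f\T Nf<0$, the first multiple is one, and $H\T H=-cN$ with $c\ge0$. Because $J$ is not symmetric, $c>0$. Choose $\lambda\in(0,1)$ with $(1-\lambda)^2/\lambda=c$. Then \eqref{exception} holds, which contradicts \eqref{edge} by Lemma \ref{basic}(b).
\end{proof}

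The next fact is due to Ballantine (1968). It follows quickly from Lemma \ref{tilt}.

\begin{lemma}\label{triangular}
Every admissible matrix is congruent to an upper triangular matrix with unit diagonal.
\end{lemma}

\begin{proof}
We use induction on $n$. The positive definite case, which includes $n=1$, is clear. Otherwise $J$ has a classical line, and we take $k=n-1$. Here $H\T H$ has rank at most one, so \eqref{exception} would force $k=1$ and $N<0$, contrary to $\det J>0$. Hence \eqref{edge} holds, and by Lemma \ref{tilt} some classical line has an admissible residual. Apply the induction hypothesis to that residual in \eqref{block}.
\end{proof}

\subsection*{(ii) Proofs for Theorems 1 and 2}

\begin{proof}[Proof of Theorem 1]
The solution $V$ of \eqref{bellman} is continuous in $(\theta,p,w)$. By the maximum theorem, nearby optimal policies are close to $x^*$, hence interior. They satisfy
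\begin{equation}\label{foc}
p_z=\nabla_aC_z(x_z,\theta,V),\qquad p_z\cdot x_z+w_z=C_z(x_z,\theta,V),\qquad z\in Z.
\end{equation}
At the equilibrium, the Jacobian of this system in $(x,V)$ is block triangular. Up to sign, its diagonal blocks are $\diag(\nabla_a^2C_z)$ and $I-\beta q_\theta(x)$, which are invertible. So \eqref{foc} has a locally unique smooth solution, and $g$ is smooth. The same argument applies to $\hat\theta$, because $K$ is continuous with values in $[0,\infty]$ and is smooth for interior $\theta$.

Fix $\theta$ and make a compensated change. The second equation of \eqref{foc}, combined with the first, gives $(I-\beta q_\theta(x))\,dV=(x_z\cdot dp_z+dw_z)_z=0$. Hence $dV=0$, and the first equation gives $dp_z=\nabla^2_aC_z\,dx_z$. Thus $\Sigma=\diag\big((\nabla_a^2C_z)^{-1}\big)$.

When beliefs adjust, $dx=\Sigma\,dp+AB\,dx$. The matrices $AB$ and $BA$ have the same nonzero eigenvalues, so $I-AB$ is invertible and \eqref{slutsky} follows. The eigenvalues of $\Sigma^{-1}J$ are the reciprocals of those of $\Sigma J^{-1}=I-AB$. This gives the stability criterion.

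For the converse, $I-\Sigma J^{-1}=(J-\Sigma)J^{-1}$ has rank at most $k$. Factor it as $AB$, where $A$ has $k$ columns. Take the coin model in which $\X$ is a small ball around zero and
\[
\sigma(z,a)=\half+|Z|\,B_za,\qquad u(z,a,s')=-\tfrac12a\T\Sigma_{zz}^{-1}a+a\T\Sigma_{zz}^{-1}A_z(y'-\half).
\]
Near $p=0$ and $\theta=\half$ we have $g=\Sigma p+A(\theta-\half)$ and $\hat\theta(x)=\half+Bx$. So $(0,\half)$ is a regular equilibrium at $p=0$ with the required matrices.
\end{proof}

\begin{proof}[Proof of Theorem 2]
By Theorem 1, part (a) asks whether there is a positive definite $\Sigma$ with $\rank(J-\Sigma)\le k$. For $k\ge n$ there always is, and $\kappa(J)\le n$. For $k<n$, apply Lemmas \ref{basic}(a) and \ref{minimax}.

For necessity in (b), suppose in addition that the eigenvalues of $\Sigma^{-1}J$ have positive real parts. Then $\det J>0$. Also $\operatorname{tr}(\Sigma^{-1}J_s)=\operatorname{tr}(\Sigma^{-1}J)>0$, so $v\T Jv>0$ for some $v$. If $J$ is symmetric, then $\Sigma^{-1/2}J\Sigma^{-1/2}$ has positive eigenvalues and $J$ is positive definite. So $J$ is admissible.

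If $k\ge n$, condition \eqref{edge} is automatic, since $J=\lambda J\T$ would give $J=\lambda^2J$. If $k<n$, take $E\subset\ker(J-\Sigma)$ of dimension $n-k$. By Lemma \ref{basic}(a), the eigenvalues of $\Sigma_F^{-1}N$ are among those of $\Sigma^{-1}J$. Their sum is positive, so $N$ is not nonpositive and \eqref{exception} fails. This proves \eqref{edge}.

For sufficiency, if $J$ is positive definite take $\Sigma=J$. Otherwise we claim that, in some basis, $J$ is upper triangular with unit diagonal and $\rank(J-I)\le k$. If $k\ge n$, this is Lemma \ref{triangular}. If $k<n$, Lemmas \ref{minimax} and \ref{tilt} give the form \eqref{block} with $N$ admissible, and we apply Lemma \ref{triangular} to $N$. Let $\Sigma$ be the identity in this basis. Then all eigenvalues of $\Sigma^{-1}J$ equal one. In the coin model of Theorem 1, $AB=I-\Sigma J^{-1}$ is nilpotent, and therefore so is $BA$.
\end{proof}

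\begin{proof}[Proof of Corollary 1]
Suppose that $\det J>0$ and $\kappa(J)\le k<n$. Equation \eqref{exception} makes $N$ negative definite, so it requires $k$ even and $k=\rank H\le n-k$. Thus \eqref{edge} is automatic when $k=1$ or $k\ge n-1$. If $k=1<n$, the residual is a positive scalar, so $J$ is admissible by \eqref{block}; the case $n=1$ is immediate. Finally, an admissible matrix has a classical line, so $\kappa(J)\le n-1$.
\end{proof}

\subsection*{(iii) Proof for Theorem 3}

Clearly (c) implies (a), and (a) implies (b) by Theorem 2. Assume (b). We may suppose that $k\le n$: the conditions are the same for all $k\ge n$, and further parameters can be assigned to fair coins that do not affect payoffs.

Let $P$ be the local inverse of $D$, let $x^*=D(p^*)$, and let $M=\partial P(x^*)=J^{-1}$. Take $\Sigma$ from the sufficiency proof of Theorem 2(b), and put $G=\Sigma^{-1}$. Then $M-G=G(\Sigma-J)M$ has rank at most $k$, and $I-G^{-1}M$ is nilpotent. Fix a subspace $E\subset\ker(M-G)$ of dimension $n-k$.

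\emph{Step 1: the best-fit map.} Consider the one-form $\alpha=P(a)\cdot da$. The two-form $d\alpha$ is represented by $(\partial P)\T-\partial P$, which is congruent to $\partial D-(\partial D)\T$ and so has constant rank. At $x^*$ it vanishes on $E$, where $M$ agrees with the symmetric matrix $G$. In Darboux coordinates $d\alpha$ is constant, so it vanishes on every translate of the image of $E$. Hence there are coordinates $(h,\zeta)\in\R^k\times\R^{n-k}$, centered at $x^*$, such that $\ker\partial h(x^*)=E$ and $\alpha$ is closed on each level set of $h$. Integrating $\alpha$ along the segments from $(h,0)$ to $(h,\zeta)$ gives a smooth function $\phi$ with
\[
\alpha=d\phi+\ell\cdot dh
\]
for some smooth map $\ell$ into $\R^k$.

\emph{Step 2: the payoff.} For a symmetric $k\times k$ matrix $\Gamma$ and $\eta\in\R^k$, define
\[
c(a,\eta)=\phi(a)+\ell(a)\cdot(h(a)-\eta)+\tfrac12h(a)\T\Gamma h(a)-\eta\T\Gamma h(a).
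\]
This function is affine in $\eta$. With $f=\ell+\Gamma h$,
\begin{equation}\label{gradient}
\nabla_ac(a,\eta)=P(a)+\partial f(a)\T(h(a)-\eta).
\end{equation}
Let $B=\partial h(x^*)$. The Hessian of $c$ in $a$ at $(x^*,0)$ is $M+(\partial\ell)\T B+B\T\Gamma B$. The matrix $G-M-(\partial\ell)\T B$ is therefore symmetric. It annihilates $E=\ker B$, so it equals $B\T\Gamma B$ for some symmetric $\Gamma$. With this choice of $\Gamma$ the Hessian is $G$.

Let $\X$ be a closed ball around $x^*$, small enough that $c(\cdot,\eta)$ has a positive definite Hessian on $\X$ for all small $\eta$. Set $u(a,y')=-c(a,y'-\half)$. An agent whose belief has mean $\half+\eta$ has expected flow payoff $p\cdot a-c(a,\eta)$. For $(\eta,p)$ near $(0,p^*)$ its maximizer, which we write as $g(\eta,p)$, is unique, interior, and smooth. By \eqref{gradient}, $A=\partial_\eta g(0,p^*)=G^{-1}(\partial f)\T$. Since $G=M+(\partial f)\T B$, we get $AB=I-G^{-1}M$. So $BA$ is nilpotent.

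\emph{Step 3: the true process.} Since $BA$ is nilpotent, there is an inner-product norm on $\R^k$ in which $\|BA\|\le\frac14$. Choose $\delta>0$ and a neighborhood of $p^*$ such that, for $\|\eta\|\le4\delta$ and $p$ in that neighborhood, the properties of $g$ in Step 2 hold, $\half+\eta\in(0,1)^k$, and $\eta\mapsto h(g(\eta,p))$ has derivative of norm at most $\frac12$. Shrink the neighborhood so that $D(p)$ is interior to $\X$ and $\eta_p:=h(D(p))$ has norm less than $\delta$.

Let $\chi(v)=\rho(\|v\|)\,v/\|v\|$ and $\chi(0)=0$, where $\rho$ is smooth, nondecreasing, and concave, $\rho(r)=r$ for $r\le\delta$, and $\rho\le2\delta$. Then $\chi$ is smooth and $1$-Lipschitz. Define the true success probabilities by
\[
\sigma(a)=\half+\chi(h(a)).
\]
The map $\Phi_p(\eta)=\chi(h(g(\eta,p)))$ is a $\frac12$-contraction of the ball of radius $4\delta$. By \eqref{gradient}, $g(\eta_p,p)=D(p)$, so its fixed point is $\eta_p$.

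The best fit to any distribution of actions is unique and equals $\half+\eta$ for some $\|\eta\|\le2\delta$. The best reply to it is unique. Hence every Berk-Nash equilibrium is pure and corresponds to a fixed point of $\Phi_p$. There is exactly one, and its action is $D(p)$. It is stable because $\|\partial\Phi_p\|\le\frac12$. Its divergence is zero because $\sigma(D(p))=\half+\eta_p$.

\emph{Step 4: learning.} The agent believes that her action affects neither the outcome nor her next posterior. For any $\beta$, she therefore maximizes her flow payoff at the posterior mean. Let $a_0,a_1,\dots$ be her actions, and let $\bar y_t=\half+\eta_t$ be the mean of the first $t$ outcomes. By the strong law for bounded martingale differences, almost surely
\begin{equation}\label{average}
\eta_t=\frac1t\sum_{i<t}\chi(h(a_i))+o(1).
\end{equation}
In particular, $\|\eta_t\|\le3\delta$ eventually.

The likelihood is proportional to $e^{-t\Delta(\bar y_t,\theta)}$, where $\Delta$ is the divergence between product Bernoulli laws. By Pinsker's inequality, $\Delta(\bar y_t,\theta)\ge2|\bar y_t-\theta|^2$. Fix $\varepsilon>0$. Since $\bar y_t$ eventually stays in a compact subset of $(0,1)^k$, we have $\Delta(\bar y_t,\cdot)\le\varepsilon^2$ on a ball of fixed radius around $\bar y_t$. By full support and compactness, the prior mass of this ball is bounded away from zero. The posterior mass at distance more than $\varepsilon$ from $\bar y_t$ is thus $O(e^{-t\varepsilon^2})$, and the posterior mean is $\bar y_t+o(1)$.

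Hence $a_t=g(\eta_t,p)+o(1)$ and $\chi(h(a_t))=\Phi_p(\eta_t)+o(1)$. By \eqref{average},
\[
\limsup_t\|\eta_t-\eta_p\|\le\tfrac12\limsup_t\|\eta_t-\eta_p\|.
\]
So $\eta_t\to\eta_p$ and $a_t\to D(p)$. \qed

\subsection*{(iv) Proofs for Theorems 4 and 5}

\begin{proof}[Proof of Theorem 4]
(a) Put $R=(I-BA)^{-1}B\Sigma$, so that $J=\Sigma+AR$. Since $J_{Z_1Z_2}=A_{Z_1}R_{Z_2}$ has rank $k$, the matrix $A_{Z_1}$ is injective and $R_{Z_2}$ is surjective. Hence $R_{Z_2}J_{Z_1Z_2}^+A_{Z_1}=I$, and $J_{zZ_2}J_{Z_1Z_2}^+J_{Z_1z}=A_zR_z$. This is \eqref{recover}.

(b) \emph{Step 1: inference.} By \eqref{cross} and Assumption 1, $A$ is injective, and for each $z$ the columns of $B$ outside block $z$ have rank $k$. Therefore
\begin{equation}\label{submersion}
x\mapsto(x_z,\hat\theta(x))\quad\text{is a submersion at $x^*$, for each $z$}.
\end{equation}
Assumption 1 persists at nearby equilibria. It holds for the second SMDP too, as it involves only $J$ and $k$. At each nearby equilibrium,
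\[
\ker\partial\hat\theta(x)=\ker AB=\ker(I-\Sigma J^{-1}),
\]
and by part (a) the right side is the same for both SMDPs. Since $J$ is invertible, the equilibrium policies fill a neighborhood of $x^*$. The two best-fit maps are thus submersions with the same kernels on that neighborhood, so they differ by a local diffeomorphism $\psi$. Relabel the second parameter so that they coincide.

\emph{Step 2: payments.} Let $\xi_z=p_z\cdot x_z(p,w)+w_z$ be the equilibrium payment in state $z$. The map $(p,w)\mapsto(x,\xi)$ is a local diffeomorphism. Indeed, if $dx=0$ and $d\xi=0$, the change is compensated and $J\,dp=0$, so $dp=0$ and $dw=0$. Write $p=P(x,\xi)$ for the first component of the inverse. The smooth function $P$ is common to the two SMDPs.

Let $C(x,\theta,V)=(C_z(x_z,\theta,V))_{z\in Z}$. By \eqref{cost}, this is an affine bijection in $V$. Let $V^*$ be the subjective value at the equilibrium. For $(x,V)$ near $(x^*,V^*)$, there is an equilibrium with policy $x$ and payments $C(x,\hat\theta(x),V)$. By \eqref{foc} its subjective value is $V$, and
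\begin{equation}\label{pfaff}
\nabla_aC_z(x_z,\hat\theta(x),V)=P_z\big(x,\,C(x,\hat\theta(x),V)\big).
\end{equation}
The same identity holds for $\tilde C$ near $(x^*,\tilde V^*)$.

\emph{Step 3: integration along level sets.} Work in a small neighborhood of $x^*$ in which the level sets of $\hat\theta$ are connected. Choose a smooth map $\theta\mapsto x^\theta$ with $\hat\theta(x^\theta)=\theta$ and $x^{\theta^*}=x^*$. Define an affine bijection $\Lambda_\theta$ of $\R^Z$ by
\[
\tilde C(x^\theta,\theta,\Lambda_\theta V)=C(x^\theta,\theta,V).
\]
It is smooth in $\theta$. Also $\Lambda_{\theta^*}V^*=\tilde V^*$, because the two equilibria have the same payments.

Let $x(t)$ be a smooth path in the level set $\{\hat\theta=\theta\}$ that starts at $x^\theta$, and let $V$ be near $V^*$. By \eqref{pfaff}, both $C(x(t),\theta,V)$ and $\tilde C(x(t),\theta,\Lambda_\theta V)$ solve
\[
\dot\xi_z=P_z(x(t),\xi)\cdot\dot x_z(t),\qquad z\in Z,
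\]
with the same initial value. They are therefore equal throughout the level set. Their $z$th components depend on $x$ only through $x_z$. By \eqref{submersion}, every pair $(a,\theta)$ near $(x_z^*,\theta^*)$ has the form $(x_z,\hat\theta(x))$. We conclude that
\begin{equation}\label{gauge}
\tilde C_z(a,\theta,\Lambda_\theta V)=C_z(a,\theta,V)
\end{equation}
for all $z$, all $(a,\theta)$ near $(x_z^*,\theta^*)$, and all $V$ near $V^*$. Both sides are affine in $V$, so \eqref{gauge} holds for every $V$.

Finally, if $(x,V)$ solves \eqref{foc} for the first SMDP, then by \eqref{gauge} the pair $(x,\Lambda_\theta V)$ solves it for the second. The solutions are locally unique, so $\tilde g=g$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Evaluate \eqref{gauge} at $V=v(\theta):=\Lambda_\theta^{-1}(0)$. Since $r_\theta=u$ and $\tilde r_\theta=\tilde u$,
\[
u(z,a)-\tilde u(z,a)=v_z(\theta)-\beta\sum_{z'}q_\theta(z'|z,a)\,v_{z'}(\theta).
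\]
The left side does not depend on $\theta$. Differentiating in $\theta_j$ at $\theta^*$ gives the equation in Assumption 2, with $v=v(\theta^*)$ and $\dot v=\partial_{\theta_j}v(\theta^*)$. Hence $v(\theta^*)=\bar v\mathbf 1$ for a scalar $\bar v$, and $\tilde u=u+c$ near each $x_z^*$, with $c=-(1-\beta)\bar v$.

If $q$ and $\beta$ are shared, then $\tilde W(x)=W(x)+c(1-\beta)^{-1}\mathbf 1$ for $x$ near $x^*$. If the payoffs are analytic on a common convex action set, the identity $\tilde u=u+c$ extends to the whole set. The identity for $W$ then holds for every policy, and the costs of misspecification coincide.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Abraham, R., and J. E. Marsden (1978): \emph{Foundations of Mechanics}, 2nd ed., Benjamin/Cummings.

Anderson, T. W., and H. Rubin (1956): ``Statistical Inference in Factor Analysis,'' \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 5, 111--150.

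Arnold, V. I. (1989): \emph{Mathematical Methods of Classical Mechanics}, 2nd ed., Springer.

Ballantine, C. S. (1968): ``Products of Positive Definite Matrices. III,'' \emph{Journal of Algebra}, 10, 174--182.

Bernhardsson, B., A. Rantzer, and L. Qiu (1998): ``Real Perturbation Values and Real Quadratic Forms in a Complex Vector Space,'' \emph{Linear Algebra and its Applications}, 270, 131--154.

Browning, M., and P.-A. Chiappori (1998): ``Efficient Intra-Household Allocations: A General Characterization and Empirical Tests,'' \emph{Econometrica}, 66, 1241--1278.

Bryant, R. L. (2015): ``On the Convex Pfaff-Darboux Theorem of Ekeland and Nirenberg,'' arXiv:1512.07100.

Cao, H., S. N. Cohen, and \L. Szpruch (2021): ``Identifiability in Inverse Reinforcement Learning,'' \emph{Advances in Neural Information Processing Systems}, 34.

Chiappori, P.-A., and I. Ekeland (2006): ``The Micro Economics of Group Behavior: General Characterization,'' \emph{Journal of Economic Theory}, 130, 1--26.

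Echenique, F., and A. Li (2025): ``Implicit Incentive Provision with Misspecified Learning: Theory and Application to Discrimination,'' arXiv:2512.01129.

Ekeland, I., and L. Nirenberg (2002): ``A Convex Darboux Theorem,'' \emph{Methods and Applications of Analysis}, 9, 329--344.

Esponda, I., and D. Pouzo (2016): ``Berk-Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models,'' \emph{Econometrica}, 84, 1093--1130.

Esponda, I., and D. Pouzo (2021): ``Equilibrium in Misspecified Markov Decision Processes,'' \emph{Theoretical Economics}, 16, 717--757.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021): ``Asymptotic Behavior of Bayesian Learners with Misspecified Models,'' \emph{Journal of Economic Theory}, 195, 105260.

Ghosh, A. (2024): ``Robust Comparative Statics with Misspecified Bayesian Learning,'' arXiv:2407.17037.

Heidhues, P., B. K\H{o}szegi, and P. Strack (2018): ``Unrealistic Expectations and Misguided Learning,'' \emph{Econometrica}, 86, 1159--1214.

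Hurwicz, L., and H. Uzawa (1971): ``On the Integrability of Demand Functions,'' in \emph{Preferences, Utility, and Demand}, ed. by J. S. Chipman et al., Harcourt Brace Jovanovich.

Magnac, T., and D. Thesmar (2002): ``Identifying Dynamic Discrete Decision Processes,'' \emph{Econometrica}, 70, 801--816.

Ng, A. Y., D. Harada, and S. Russell (1999): ``Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping,'' \emph{Proceedings of the 16th International Conference on Machine Learning}, 278--287.

Pollak, R. A. (1976): ``Habit Formation and Long-Run Utility Functions,'' \emph{Journal of Economic Theory}, 13, 272--297.

Rust, J. (1994): ``Structural Estimation of Markov Decision Processes,'' in \emph{Handbook of Econometrics}, vol. 4, Elsevier, 3081--3143.

Samuelson, P. A. (1947): \emph{Foundations of Economic Analysis}, Harvard University Press.

\endgroup
\end{document}
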